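\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\Tr{\mathrm{Tr}}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\H{\mathcal{H}}
\def\K{\mathcal{K}}
\def\N{\mathcal{N}}
\def\V{\mathcal{V}}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\val{\mathrm{val}}
\def\spn{\mathrm{span}}
\def\ran{\mathrm{range}}
\def\tO{\widetilde{O}}

\begin{document}

\title{A trade-off between factorizations and solves for deterministic SDP methods based on Gram systems}
\author{Claude}
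\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The feasible method of Tang and Toh for semidefinite programming (SDP) solves linear systems with the Gram matrix $[\Tr(WA_iA_j)]$, which can be sparse when the Newton matrix of an interior point method is dense. We study how many such systems an SDP problem requires. We consider normalized problems of order $n$ with $m$ constraints for which the identity matrix is feasible, and deterministic methods that access the constraints only through products and Gram systems. Other computations are exact and are not counted. For $m\le n$ and $J\le\sqrt n$, we show that reaching a normalized accuracy $\epsilon\le 1/12$ with $J$ Gram factorizations takes $\min\{m,n/\sqrt{\epsilon J}\}$ products and solves, up to logarithmic factors in both counts. The upper bound comes from a new feasible method with full-rank weights, which needs neither nondegeneracy nor strict complementarity. We also prove that, for $m\le n(n+1)/4$, $\Omega(\min\{m,n^{2/3}\epsilon^{-1/3}\})$ products and solves are necessary however many factorizations are used. Hence no method in this model matches the $O(\sqrt n\log(1/\epsilon))$ bound of interior point methods, either in $n$ or in $\epsilon$.
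\end{abstract}

\bigskip
\noindent{\bf keywords:} semidefinite programming, feasible method, adaptive preconditioning, oracle complexity

\section{Introduction}

\subsection{SDP problem and Gram systems}
Let $\A(X):=(\<A_1,X\>,\ldots,\<A_m,X\>)^\top$ with $A_i\in\S^n$. We study the problem
\begin{equation}\label{SDP}
\val:=\min\left\{\<C,X\>:\ \A(X)=b,\ X\in\S^n_+\right\}.
\end{equation}
For a matrix $W\in\S^n_+$, which we call a \emph{weight}, define
\begin{equation}\label{gram}
\D_W(Z):=\tfrac12(WZ+ZW),\qquad Q(W):=\A\D_W\A^*=\big[\Tr(WA_iA_j)\big]_{i,j=1}^m .
\end{equation}
We call $Q(W)\lambda=r$ a \emph{Gram system}. The alternating direction method of multipliers (ADMM) \cite{WGY} solves Gram systems with the single weight $W=I$. The feasible method of Tang and Toh \cite{TT} applies Riemannian optimization to the Burer--Monteiro factorization $X=RR^\top$ \cite{BM}. Its projections and retractions are computed from Gram systems with the varying weight $W=RR^\top$.

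\subsection{Feasible method and its cost}
The entry $Q(W)_{ij}$ vanishes for every $W$ if $A_iA_j=0$. Thus $Q(W)$ often inherits sparsity from the data, whereas the Newton matrix $[\Tr(WA_iWA_j)]$ of an interior point method is usually dense. Tang and Toh single this out as a main advantage of their approach. They also reuse each Cholesky factor as a preconditioner for many iterations, and they report both the number of factorizations and the number of solves.

It is then natural to ask whether Gram systems can replace Newton systems for general SDP problems, and how many solves a new factorization saves. The available bounds do not answer these questions. The iteration bound in \cite{TT} assumes the linear independence constraint qualification (LICQ), and its constants depend on the geometry of the feasible manifold. The linear rates in \cite{TT,DLY} are local and depend on the instance. On the other hand, an interior point method started on the central path reduces the duality gap by a factor $\epsilon$ with $O(\sqrt n\log(1/\epsilon))$ Newton systems on every instance \cite{NT}; see \cite{SZ} for recent progress on such methods.

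\subsection{An oracle model}\label{Subsec-model}
We fix the scale of the problem as follows.

\begin{assumption}\label{ass}
The mapping $\A$ is surjective, $b=\A(I)$, $C\succeq I$ and $\Tr(C)\le 2n$.
\end{assumption}

Under Assumption~\ref{ass} we have $0\le\val\le2n$, and accuracy $\epsilon$ will mean an error of at most $\epsilon n$. Suppose the constraints are independent, they fix the trace of $X$, and a positive multiple of $I$ is feasible. Then the assumption holds after scaling $X$, and shifting and scaling $C$. This covers the max-cut and Lov\'asz theta problems.

\begin{definition}\label{model}
A Gram method is a deterministic algorithm that is given $n,m,C,\epsilon$ and accesses $\A$ only through the following calls.
\begin{itemize}
\item[(O1)] Given $H\in\S^n$, return $\A(H)$.
\item[(O2)] Given $r\in\R^m$, return $\A^*(r)$.
\item[(O3)] Given $W\in\S^n_+$ and $r\in\R^m$, return a solution of $Q(W)\lambda=r$. If $Q(W)$ is singular, the oracle may instead report this and return a nonzero null vector.
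\end{itemize}
The method must be correct for all valid replies. Other computations are exact and free.
\end{definition}

We count the number of calls and the number of distinct weights used in (O3). The latter is the number of factorizations. A conjugate gradient step preconditioned by an old factorization costs $O(1)$ calls and no new weight. The projection, retraction, rank update and dual refinement steps of \cite{TT}, applied to \eqref{SDP}, can all be written with (O1)--(O3). The same is true of ADMM and of gradient-based augmented Lagrangian methods. Methods that inspect the entries of the $A_i$ are outside the model.

\subsection{A lower bound for Gram methods}
Let $m\le n(n+1)/4$ and $\epsilon\le1/12$. In Theorem~\ref{lower} we prove that a Gram method which reaches accuracy $\epsilon$ with $T$ calls and $J$ weights must satisfy
\begin{equation}\label{introlower}
T=\Omega\Big(\min\Big\{m,\ n,\ \frac{n}{\sqrt{\epsilon J}}\Big\}\Big)
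\qquad\mbox{and}\qquad
T=\Omega\Big(\min\Big\{m,\ \frac{n^{2/3}}{\epsilon^{1/3}}\Big\}\Big).
\end{equation}
This holds even for $C=I$, in which case $X=I$ lies on the central path. For example, if $m=n$ and $\epsilon=1/n$, then $\Omega(n)$ calls are needed. If $m=\lfloor n(n+1)/4\rfloor$ and $\epsilon=n^{-4}$, then $\Omega(n^2)$ calls are needed. In both examples $O(\sqrt n\log n)$ Newton systems are enough.

We use the resisting oracle technique of Nemirovski and Yudin \cite{NY}. Lower bounds for methods based on matrix-vector products are known for linear equations \cite{Nem,DEM}, saddle point problems \cite{OX}, and packing and covering problems \cite{DK}. In our setting the method may also solve a system of arbitrary condition number in one call. The lower bounds in \cite{TY,AGV} allow linear solves, but they concern prescribed families of interior point iterations. To our knowledge, \eqref{introlower} is the first separation between Gram systems and Newton systems.

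\subsection{A feasible method with few factorizations}
Let Assumption~\ref{ass} hold and let $1\le J\le\sqrt n$. In Theorem~\ref{upper} we give a Gram method that returns strictly feasible primal and dual solutions with gap at most $\epsilon n$, using
\[
\tO(J)\ \mbox{weights}\qquad\mbox{and}\qquad \tO\big(n/\sqrt{\epsilon J}\,\big)\ \mbox{calls}.
\]
No condition number enters these bounds, and the data are not perturbed. Since $m$ calls of (O2) reveal $\A$, the first bound in \eqref{introlower} is sharp up to logarithmic factors for $m\le n$ and $J\le\sqrt n$.

For comparison, Renegar's feasible first-order method \cite{Ren} uses the single weight $I$, and its bound is $\tO(n/\epsilon)$ calls under Assumption~\ref{ass}. We obtain $\tO(n/\sqrt\epsilon)$ calls with $O(\log(2/\epsilon))$ weights, and $\tO(n^{3/4}/\sqrt\epsilon)$ calls with $\tO(\sqrt n)$ weights. For $m=n$ and fixed $\epsilon$, the last bound is smaller than the $\Omega(n)$ calls needed by every Gram method with a bounded number of weights.

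The method builds on several known ideas. Subspace minimization that makes each gradient orthogonal to a sum of earlier gradients goes back to Nemirovski; see \cite{NY,NZ}. Metrics that only increase are used in AdaGrad \cite{DHS} and in reweighted least squares methods for flows and regression \cite{CKMST,EV}. Our final correction is the linear part of a Newton retraction step as used in \cite{TT}. The new point is the choice of the weight. It is a running sum of the primal iterates, with coefficients chosen so that their average is nearly feasible in the Gram metric that it defines.

\subsection{Organization of this paper}
Section~\ref{Sec-oracle} shows how to answer a call while leaving the optimal value undetermined. Section~\ref{Sec-lower} uses this to prove the lower bound. Section~\ref{Sec-alg} presents the feasible method and its analysis, and can be read independently. Section~\ref{Sec-conc} lists what remains open.

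\subsection{Notations}
We write $\<A,B\>=\Tr(AB^\top)$, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $N:=n(n+1)/2$. The symbol $\tO$ hides powers of $\log(2n/\epsilon)$. A matrix $S$ is dual feasible if $S\succeq0$ and $S-C\in\ran(\A^*)$. If $\A(X)=\A(I)$ and $S-C\in\ran(\A^*)$, then $\<X-I,S-C\>=0$, that is,
\begin{equation}\label{gap}
\<X,S\>=\<C,X\>+\Tr(S)-\Tr(C).
\end{equation}
So the duality gap $\<X,S\>$ is an affine function of such pairs. For $W\succ0$ let $\|r\|_W:=(r^\top Q(W)^{-1}r)^{1/2}$. Since $\lambda^\top Q(W)\lambda=\Tr(W\A^*(\lambda)^2)$, the norm $\|r\|_W$ does not increase when $W$ increases in the semidefinite order, and
\begin{equation}\label{energy}
\Tr(WZ^2)=\|r\|_W^2\qquad\mbox{for }Z=\A^*\big(Q(W)^{-1}r\big).
\end{equation}

\section{A resisting oracle}\label{Sec-oracle}

In this section and the next one we take $C=I$, and we construct $\A$ while the method is running. The next definition describes what has been fixed at a given time.

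\begin{definition}\label{record}
A record consists of two orthogonal subspaces $\K,\V\subset\S^n$ and a linear isometry $\iota$ from $\V$ into $\R^m$. A mapping $\A$ agrees with the record if
\[
\A\A^*=I,\qquad \K\subset\ker(\A),\qquad \V\subset\ran(\A^*),\qquad \A=\iota\ \mbox{ on }\V.
\]
A pair $X,S\in\S^n_+$ is admissible for $(\K,\V)$ if $X-I\perp\V$ and $S-I\perp\K$.
\end{definition}

\begin{lemma}\label{complete}
Suppose $(X,S)$ is admissible, $\dim\V<m$ and $\dim\K<N-m$. Then one mapping that agrees with the record has $\val\le\Tr(X)$, and another one has $\val\ge n-\Tr(S)$.
\end{lemma}
\begin{proof}
Choose $m$-dimensional subspaces $\V_1,\V_2$ with
\[
\V\subset\V_1\subset(\K+\spn\{X-I\})^\perp,\qquad \V+\spn\{S-I\}\subset\V_2\subset\K^\perp .
\]
Extend $\iota$ to an isometry from $\V_i$ onto $\R^m$, and by zero on $\V_i^\perp$. Both mappings agree with the record. For the first one, $X$ is feasible. For the second one, $S$ is dual feasible, and \eqref{gap} gives $\val\ge n-\Tr(S)$.
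\end{proof}

It is therefore enough to keep an admissible pair with $\Tr(X)+\Tr(S)<n-2\epsilon n$. To answer a call, we will have to write a given matrix as $H=K+\D_W(Z)$, put $K$ in $\K$, and put $Z$ in $\V$. This may be incompatible with the current pair. The next lemma shows that it is possible if both $X$ and $S$ can move far enough.

\begin{lemma}\label{split}
Let $(X,S)$ be admissible for $(\K,\V)$, where $\dim\K+\dim\V\le N-3$, and let $g:=\<X-I,S-I\>$. Let $H\in\S^n$ and let $\D$ be a self-adjoint positive definite operator on $\S^n$. Define
\[
\K':=\K+\spn\{H,X-I\},\qquad \V':=\V+\spn\{S-I\},
\]
\begin{equation}\label{forbid}
\N:=\K'+\D^{-1}\K'+\V'+\D\V'+\spn\{I\}.
\end{equation}
Suppose $U,V\in\N^\perp$ satisfy $X+U\succeq0$, $S+V\succeq0$, $\<U,V\>=0$ and
\begin{equation}\label{far}
\<U,\D^{-1}U\>\,\<V,\D V\>\ge4g^2.
\end{equation}
Then $H=K+\D Z$ for some $K,Z$ such that $\K+\spn\{K\}$ and $\V+\spn\{Z\}$ are orthogonal and $(X+U,S+V)$ is admissible for them. The new pair has the same traces and the same value of $g$ as the old one.
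\end{lemma}
\begin{proof}
The last statement holds because $U,V\perp I,X-I,S-I$ and $U\perp V$.

Apply $\D^{-1/2}$ to $\K,H,X-I,U$ and apply $\D^{1/2}$ to $\V,S-I,V$. This preserves all inner products between the two groups. We keep the same names for the images. Then $U$ and $V$ are orthogonal to each other and to $\K'+\V'$, the equation to be solved is $H=K+Z$, and \eqref{far} reads $\|U\|\|V\|\ge2|g|$.

Let $\F:=(\K+\V)^\perp$, and let $y,x,s$ be the projections of $H,X-I,S-I$ onto $\F$. By admissibility, $X-I-x\in\K$ and $S-I-s\in\V$, so $\<x,s\>=g$. Both $U$ and $V$ lie in $\F$ and are orthogonal to $y,x,s$. For all $t_1,t_2\in\R$,
\begin{align*}
\|t_1(x+U)-t_2(s+V)\|^2&=\|t_1x+t_2s\|^2-4t_1t_2g+t_1^2\|U\|^2+t_2^2\|V\|^2\\
&\ge\|t_1x+t_2s\|^2 .
\end{align*}
Hence $t_1(x+U)-t_2(s+V)\mapsto\<y,t_1x+t_2s\>$ is a well-defined linear functional of norm at most $\|y\|$ on $\spn\{x+U,s+V\}$. Represent it by a vector in this span. Since $\dim\F\ge3$, we can add a vector of $\F$ orthogonal to the span to get $y'\in\F$ with
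\[
\|y'\|=\|y\|,\qquad \<y',x+U\>=\<y,x+U\>,\qquad \<y',s+V\>=-\<y,s+V\>.
\]
The vectors $K_0:=(y+y')/2$ and $Z_0:=(y-y')/2$ lie in $\F$ and are orthogonal. Moreover, $K_0\perp S+V-I$ and $Z_0\perp X+U-I$. Let $K$ be $K_0$ plus the projection of $H$ onto $\K$, and let $Z$ be $Z_0$ plus the projection of $H$ onto $\V$. In the original coordinates, $\D^{1/2}K$ and $\D^{-1/2}Z$ have the required properties.
\end{proof}

\section{Lower bound}\label{Sec-lower}

We now construct the matrices $U$ and $V$ of Lemma~\ref{split}. We need one property of the operator $\D_W$ and one property of the semidefinite cone.

\subsection{Geometry of a Gram system}

\begin{lemma}\label{median}
Let $W\succ0$, and let $P$ be the orthogonal projector onto the span of eigenvectors for its $\lceil n/2\rceil$ smallest eigenvalues. Then for all $U,V\in\S^n$,
\[
\<U,\D_W^{-1}(U)\>\,\<V,\D_W(V)\>\ge\|PUP\|^2\,\|(I-P)V\|^2 .
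\]
\end{lemma}
\begin{proof}
Let $w_1\le\cdots\le w_n$ be the eigenvalues and $w:=w_{\lceil n/2\rceil}$. In an eigenbasis of $W$, the first factor is $\sum_{i,j}2U_{ij}^2/(w_i+w_j)\ge\|PUP\|^2/w$. The second factor is $\sum_{i,j}w_iV_{ij}^2\ge w\|(I-P)V\|^2$.
\end{proof}

The projector $I-P$ acts on only one side of $V$. The reason is that $\D_W$ multiplies the $(i,j)$ entry by $(w_i+w_j)/2$, which is large as soon as one of $w_i,w_j$ is large. A Newton system uses $w_iw_j$ instead. We will give $S$ a large eigenvalue and rotate its eigenvector. Lemma~\ref{median} implies that no weight can make all such rotations short.

\subsection{Moving inside the semidefinite cone}
For $Y\succ0$ with $\Tr(Y)=n$, let $\psi(Y):=-\log\det Y$. Let $\G(Y)$ be the span of the eigenvectors of $Y$ with eigenvalues at least $1/2$. We have $\psi(Y)=\sum_i(y_i-1-\log y_i)$, where the $y_i$ are the eigenvalues. Each term is nonnegative, and it exceeds $1/6$ if $y_i<1/2$. Therefore
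\begin{equation}\label{codim}
\psi(Y)\le n/60\quad\Longrightarrow\quad\dim\G(Y)\ge 9n/10 .
\end{equation}

\begin{lemma}\label{move}
Let $Y\succ0$ and $h>0$ satisfy $\Tr(Y)=n$ and $\psi(Y)+4h\le n/60$. Let $\Phi\in\R^{n\times\rho}$ satisfy $\Phi^\top Y\Phi=I_\rho$, where $\rho\le n/10$. Let $\H\subset\R^n$ and $\N_0\subset\S^n$ be subspaces with $\dim\H\ge2n/5$ and $\dim\N_0+3\le\rho n/5$. Then there exists $E\in\N_0^\perp$ such that
\begin{itemize}
\item[(i)] $\Tr(E)=0$, $Y+E\succ0$ and $\psi(Y+E)\le\psi(Y)+4h$;
\item[(ii)] $\Phi^\top E\Phi=0$, the columns of $E\Phi$ lie in $\H$, and $\|E\Phi\|^2=h$.
\end{itemize}
\end{lemma}
\begin{proof}
First suppose $h\le1/4$. By \eqref{codim}, the space $\G(Y)\cap\H\cap\ker(\Phi^\top)$ has dimension at least $n/5$. The matrices $\Xi\in\R^{n\times\rho}$ with columns in this space form a space of dimension at least $\dim\N_0+3$. So we can choose such a $\Xi$ with $\|\Xi\|^2=h$, orthogonal to any prescribed matrix $\Xi_0$, for which
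\[
E:=Y\Phi\,\Xi^\top+\Xi\,\Phi^\top Y
\]
is orthogonal to $\N_0$ and to $I$. Since $\Phi^\top\Xi=0$, we have $E\Phi=\Xi$, which gives (ii). We also have
\[
Y+E=(I+\Xi\Phi^\top)(Y-\Xi\Xi^\top)(I+\Phi\Xi^\top),\qquad\det(I+\Xi\Phi^\top)=1 .
\]
The columns of $\Xi$ lie in $\G(Y)$, so the positive semidefinite matrix $Y^{-1/2}\Xi\Xi^\top Y^{-1/2}$ has trace at most $2h\le1/2$. Now (i) follows from $-\log(1-t)\le2t$ on $[0,1/2]$.

For a general $h$, divide $h$ into equal parts of size at most $1/4$ and repeat this step. Each time we update $Y$ and let $\Xi_0$ be the sum of the previous matrices $\Xi$. The hypotheses are preserved. The sum of the matrices $E$ satisfies (i) and (ii), because the squared norms of the matrices $\Xi$ add up.
\end{proof}

\subsection{The lower bound and its proof}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $1\le m\le N/2$ and $0<\epsilon\le1/12$, and let $T,J$ be positive integers. Suppose a Gram method makes at most $T$ calls, uses at most $J$ weights, and returns a number within $\epsilon n$ of $\val$ for every problem \eqref{SDP} with $C=I$, $b=\A(I)$ and $\A\A^*=I$. Then
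\begin{equation}\label{mainlower}
T>c\min\Big\{m,\ n,\ \frac{n}{\sqrt{\epsilon J}}\Big\}
\qquad\mbox{and}\qquad
T>c\min\Big\{m,\ \frac{n^{2/3}}{\epsilon^{1/3}}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $c_1:=1176\cdot500^2$. We may assume $J\le T$. Suppose that one of the bounds in \eqref{mainlower} fails. If $c$ is small enough, then $2T<m$ and $T\le n^2/3600$, and one of the following cases holds:
\[
\mbox{(A)}\quad T\le n/90\ \mbox{ and }\ 1000\,c_1\epsilon JT^2\le n^2;
\qquad
\mbox{(B)}\quad T>n/90\ \mbox{ and }\ 360\,c_1\epsilon T^3\le n^2 .
\]
In particular $n\ge60$. Let $\rho:=\lceil90T/n\rceil$. Then $\rho=1$ in case (A) and $\rho\le180T/n$ in case (B). In both cases $\rho\le n/20$.

\medskip
\noindent{\bf Step 1: the admissible pair.} We keep a pair of the form $X=\Gamma_1Y_1\Gamma_1$, $S=\Gamma_2Y_2\Gamma_2$, where $\Gamma_1,\Gamma_2\succeq0$ are the fixed matrices with
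\[
\Gamma_1^2=\begin{pmatrix}0&0\\0&\frac12I_{n-\rho}\end{pmatrix},\qquad
\Gamma_2^2=\begin{pmatrix}\sigma I_\rho&0\\0&\epsilon I_{n-\rho}\end{pmatrix},\qquad
\Tr(\Gamma_1^2)+\Tr(\Gamma_2^2)=(1-3\epsilon)n .
\]
The last equation defines $\sigma$, and it gives $\rho\sigma\ge n/2-4\epsilon n\ge n/6$. At the start, $Y_1=Y_2=I$ and $\K=\V=\{0\}$. Thus
\begin{equation}\label{invar}
\Tr(X)+\Tr(S)=(1-3\epsilon)n,\qquad 0<g=\<X-I,S-I\>\le\tfrac72\epsilon n .
\end{equation}
All later changes will preserve $\Tr(X)$, $\Tr(S)$ and $g$.

Let $h:=n/(500T)$ and $h_0:=n/(1000J)$. Each $Y_i$ will be changed only by Lemma~\ref{move}, at most $T$ times with parameter $h$ and at most $2J$ times with parameter $h_0$. Since $4(Th+2Jh_0)\le n/60$, the hypothesis on $\psi$ will always hold.

\medskip
\noindent{\bf Step 2: reduction of the calls to splittings.} By \emph{splitting $H$ with weight $W$} we mean finding $H=K+\D_W(Z)$, adding $K$ to $\K$ and $Z$ to $\V$, and updating the pair, as in the conclusion of Lemma~\ref{split}. We then extend $\iota$ isometrically. The calls are answered as follows.
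\begin{itemize}
\item For (O1), split $H$ with weight $I$ and return $\iota(Z)$.
\item For (O2), return $\iota^{-1}(r)$. If $r\notin\iota(\V)$, first add to $\V$ a nonzero matrix orthogonal to $\K$, $\V$ and $X-I$, and extend $\iota$ so that its range contains $r$.
\item For (O3), obtain $H=\iota^{-1}(r)$ as in (O2), split it with weight $W$, and return $\lambda=\iota(Z)$.
\end{itemize}
These replies are valid for every $\A$ that agrees with the new record. For (O3), this is because $Q(W)\lambda=\A(\D_W(Z))=\A(H-K)=r$.

Throughout the run we have $\dim\K\le T$ and $\dim\V\le2T$. Since $N\ge2m\ge4T+2$, the dimension conditions of Lemmas~\ref{complete} and~\ref{split} hold. The space $\N$ in \eqref{forbid} has dimension at most $6T+7$. Each space $\N_0$ used below will have dimension at most $7T+7$, so that $\dim\N_0+3\le17T\le\rho n/5$, as Lemma~\ref{move} requires.

\medskip
\noindent{\bf Step 3: preparation for a new weight.} When a weight $W$ first occurs in a splitting, fix its projector $P$ as in Lemma~\ref{median}. If $W$ is singular, we use the projector of $W+I$. Let $\E$ be the span of the last $n-\rho$ coordinate vectors, and let
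\[
\H_-:=\E\cap\ran(P),\qquad\H_+:=\E\cap\ker(P).
\]
Both spaces have dimension at least $\lfloor n/2\rfloor-\rho\ge2n/5+1$.

In case (A) we also create a unit vector $v_W\in\H_-$ with
\begin{equation}\label{spike}
v_W^\top Y_1v_W\ge h_0 .
\end{equation}
Take any $z$ with $z^\top Y_1z=1$. Apply Lemma~\ref{move} to $Y_1$ with parameter $h_0$, $\Phi=z$ and $\H=\H_-\cap(Y_1z)^\perp$. Here $\N_0$ is spanned by $\Gamma_1(\V+\spn\{I,S\})\Gamma_1$ and by the matrices $v_{W'}v_{W'}^\top$ of the earlier weights $W'$. For $v_W:=Ez/\sqrt{h_0}$ we get
\[
v_W^\top(Y_1+E)z=\sqrt{h_0},\qquad z^\top(Y_1+E)z=1 .
\]
Replace $Y_1$ by $Y_1+E$. Then \eqref{spike} follows from the Cauchy--Schwarz inequality. The pair is still admissible, with the same traces and the same $g$. All later changes of $Y_1$ will be orthogonal to $v_Wv_W^\top$, so \eqref{spike} remains true. Including the weight $I$, this step occurs at most $\min\{T,2J\}$ times.

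\medskip
\noindent{\bf Step 4: splitting with a positive definite weight.} Let $W\succ0$ and let $\N$ be given by \eqref{forbid} with $\D=\D_W$. We choose $\Phi\in\R^{n\times\rho}$ with columns in $\H_-$ and $\Phi^\top Y_1\Phi=I_\rho$. In case (A), let $\Phi$ be a multiple of $v_W$. In case (B), take its columns in $\H_-\cap\G(Y_1)$, which has dimension at least $3n/10$; then $\|\Phi\|_2^2\le2$. Hence $\rho\|\Phi\|_2^2$ is at most $1000J/n$ in case (A) and at most $360T/n$ in case (B). In both cases,
\begin{equation}\label{frame}
c_1\,\epsilon\,T^2\rho\,\|\Phi\|_2^2\le n .
\end{equation}

Apply Lemma~\ref{move} to $Y_1$ with parameter $h$, this $\Phi$ and $\H=\H_-$. Let $\N_0$ be spanned by $\Gamma_1\N\Gamma_1$ and all the matrices $v_{W'}v_{W'}^\top$ created so far. Call the result $E_1$ and put $U:=\Gamma_1E_1\Gamma_1\in\N^\perp$. Since $\Gamma_1$ acts on $\E$ as $1/\sqrt2$, we have $PUP\Phi=\frac12E_1\Phi$. Thus
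\[
\|PUP\|^2\ge\frac{h}{4\|\Phi\|_2^2}.
\]
Next apply Lemma~\ref{move} to $Y_2$ with parameter $h$, the matrix $\Phi_2$ formed by the first $\rho$ coordinate vectors, $\H=\H_+$ and $\N_0=\Gamma_2(\N+\spn\{U\})\Gamma_2$. The equation $\Phi_2^\top Y_2\Phi_2=I_\rho$ holds at the start and is preserved by (ii). Call the result $E_2$ and put $V:=\Gamma_2E_2\Gamma_2$. Then $V$ is orthogonal to $\N$ and $U$, and $(I-P)V\Phi_2=\sqrt{\sigma\epsilon}\,E_2\Phi_2$. Thus
\[
\|(I-P)V\|^2\ge\sigma\epsilon h\ge\frac{\epsilon nh}{6\rho}.
\]
From Lemma~\ref{median}, \eqref{frame} and \eqref{invar}, we get
\[
\<U,\D_W^{-1}(U)\>\,\<V,\D_W(V)\>\ge\frac{\epsilon nh^2}{24\rho\|\Phi\|_2^2}\ge49\epsilon^2n^2\ge4g^2 .
\]
So Lemma~\ref{split} gives the splitting, and we replace $Y_i$ by $Y_i+E_i$.

\medskip
\noindent{\bf Step 5: singular weights.} If $W$ is singular, carry out Step 4 for $W+\tau I$ with $\tau>0$, starting each time from the same record and pair and using the same $P$ and $v_W$. This gives $K_\tau,Z_\tau$ and new matrices $Y_{1,\tau},Y_{2,\tau}$ of trace $n$. Choose a sequence $\tau\downarrow0$ along which the $Y_{i,\tau}$ converge. The limits satisfy the same linear equations and the same bounds on $\psi$, and we take them as the new $Y_i$.

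If $Z_\tau$ has a bounded subsequence, a limit point of $(K_\tau,Z_\tau)$ is a splitting with weight $W$. Otherwise let $Z$ be a limit point of $Z_\tau/\|Z_\tau\|$. Since $K_\tau\perp Z_\tau$, we have $\<Z_\tau,\D_W(Z_\tau)\>\le\<H,Z_\tau\>$. This implies $\D_W(Z)=0$. The matrix $Z$ is orthogonal to $\K$ and to the new $X-I$. We add it to $\V$ and return the null vector $\iota(Z)$ of $Q(W)$.

\medskip
\noindent{\bf Step 6: conclusion.} When the method stops, we still have an admissible pair satisfying \eqref{invar}. By Lemma~\ref{complete}, all replies are valid for two problems whose optimal values differ by at least $3\epsilon n$. The output cannot be within $\epsilon n$ of both, which is a contradiction.
\end{proof}

\begin{remark}
The hard instance depends on the method, and its constraint matrices need not be sparse. For a method that uses random numbers, such as the random perturbation in \cite{TT}, Theorem~\ref{lower} gives a hard instance for each fixed outcome of these numbers. It does not bound the expected cost on a fixed instance.
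\end{remark}

\section{Algorithm}\label{Sec-alg}

Throughout this section, Assumption~\ref{ass} holds and $J$ is an integer with $1\le J\le\sqrt n$. The method works in stages. Each stage divides the parameter $\mu$ of the following definition by four.

\begin{definition}\label{centered}
Let $0<\mu\le1$. A triple $(X_0,S_0,M)$ is $\mu$-centered if $X_0$ is feasible, $S_0$ is dual feasible, and
\[
0\prec M\preceq I,\qquad M\preceq X_0,\qquad\mu M^{-1}\preceq S_0,\qquad\<X_0,S_0\>\le16\mu n .
\]
\end{definition}

The triple $(I,C,I)$ is $1$-centered.

\subsection{Preliminaries for algorithmic design}
Fix a $\mu$-centered triple $(X_0,S_0,M)$ and let
\[
\theta:=\frac1{100},\qquad\delta:=\frac1{2000\log(2n)},\qquad B:=\frac{32n}{\delta}.
\]
Since $\log(4B)\le\log(128000)+2\log(2n)\le19\log(2n)$, we have $\delta\log(4B)\le\theta$. For $X\succ0$ define
\[
F(X):=\<S_0,X\>+\mu\Tr\,\varphi\big(M^{-1/2}XM^{-1/2}\big),\qquad\varphi(t):=\delta(t\log t-t)-\log t .
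\]
This function is strictly convex and has compact sublevel sets in the positive definite cone. For a subspace $\V\subset\ran(\A^*)$, let
\begin{equation}\label{sub}
X(\V):=\arg\min\{F(X):\ X\succ0,\ X-I\perp\V\},\qquad S(\V):=S_0-\nabla F(X(\V)).
\end{equation}
Problem \eqref{sub} contains only the constraints in $\V$. If a basis of $\V$ is known, solving it requires no call. Its optimality condition is $\nabla F(X(\V))\in\V$.

\begin{lemma}\label{basic}
Let $\V\subset\V'\subset\ran(\A^*)$. Write $X=X(\V)$, $S=S(\V)$, $X'=X(\V')$ and $d:=(F(X')-F(X))/(\mu\delta)$.
\begin{itemize}
\item[(i)] $0\le F(X)\le F(X')\le\mu\delta B$.
\item[(ii)] $X'\preceq2X+2dM$ and $X'\preceq4BM$.
\item[(iii)] $S-C\in\ran(\A^*)$, \ $S\succeq\mu X^{-1}-\theta S_0$, \ and \ $\<S_0,X\>+\Tr(S-S_0)\le2\mu n$.
\item[(iv)] Let $r:=\A(X-I)$ and $W\succ0$. If $\A^*(Q(W)^{-1}r)\in\V'$ and $X,X'\preceq\kappa W$, then $\|r\|_W^2\le4\kappa d$.
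\end{itemize}
\end{lemma}
\begin{proof}
Let $Y:=M^{-1/2}XM^{-1/2}$, and define $Y'$ and $Y_0$ from $X'$ and $X_0$ in the same way.

(i) Since $S_0\succeq\mu M^{-1}$ and $t+\varphi(t)\ge1-\delta$, we have $F\ge0$. The matrix $X_0$ is feasible in \eqref{sub} for every $\V$, so $F(X)\le F(X')\le F(X_0)$. We have $Y_0\succeq I$ and $\Tr(Y_0)\le\<S_0,X_0\>/\mu\le16n$. Also, $\varphi(t)\le t$ on $[1,16n]$. Hence $F(X_0)\le32\mu n=\mu\delta B$.

(ii) Since $\nabla F(X)\in\V$ and $X'-X\perp\V$, the difference $F(X')-F(X)$ equals the Bregman divergence of $F$. Dropping the nonnegative contribution of $-\log\det$, we get
\begin{equation}\label{klein}
d\ge\Tr\big(Y'\log Y'-Y'\log Y-Y'+Y\big)\ge\|Y'^{1/2}-Y^{1/2}\|^2 .
\end{equation}
The second step is Klein's inequality. To verify it, let $(y_i',u_i')$ and $(y_j,u_j)$ be orthonormal eigenpairs of $Y'$ and $Y$. Multiply the scalar inequality $y_i'\log(y_i'/y_j)-y_i'+y_j\ge\big((y_i')^{1/2}-y_j^{1/2}\big)^2$ by $\<u_i',u_j\>^2$ and sum over $i,j$.

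From \eqref{klein} we get $Y'\preceq2Y+2(Y'^{1/2}-Y^{1/2})^2\preceq2Y+2dI$, which is the first claim. For $\V=\{0\}$, the optimality condition is $\varphi'(Y)=-M^{1/2}S_0M^{1/2}/\mu\preceq-I$. Since $\varphi'$ is increasing and $\varphi'(1)=-1$, this gives $Y\preceq I$. The first claim with $\V=\{0\}$ and (i) now give $X'\preceq(2+2B)M\preceq4BM$.

(iii) We have $S-S_0\in\V$ and
\[
S=\mu X^{-1}-\mu\delta M^{-1/2}(\log Y)M^{-1/2}.
\]
By (ii), $\delta\log Y\preceq\theta I$. So $S\succeq\mu X^{-1}-\theta\mu M^{-1}\succeq\mu X^{-1}-\theta S_0$. Since $\<S-S_0,X-I\>=0$,
\[
\<S_0,X\>+\Tr(S-S_0)=\<S,X\>=\mu n-\mu\delta\Tr(Y\log Y)\le2\mu n .
\]

(iv) Let $Z:=\A^*(Q(W)^{-1}r)$, $R:=M^{1/2}Y^{1/2}$ and $R':=M^{1/2}Y'^{1/2}$. Then $X=RR^\top$ and $X'=R'R'^\top$. From \eqref{klein} and $M\preceq I$, we have $\|R-R'\|^2\le d$. From \eqref{energy}, we have $\|ZR\|^2=\Tr(XZ^2)\le\kappa\|r\|_W^2$, and the same bound holds for $R'$. Since $X'-I\perp Z$,
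\[
\|r\|_W^2=\<Z,X-I\>=\<Z,X-X'\>=\<Z(R+R'),R-R'\>\le2\sqrt{\kappa d}\,\|r\|_W. \qedhere
\]
\end{proof}

\subsection{A feasible method and its convergence analysis}
Algorithm~\ref{alg} describes one stage. It consists of $pJ$ epochs, each with one weight and $\ell$ inner steps. The coefficient $a_j$ is small if the residual of epoch $j$ is large, and the same coefficient is used in the weight and in the final average.

\begin{algorithm}[ht]
\caption{One stage of the feasible method}\label{alg}
\begin{algorithmic}
\STATE{{\bf Input:} a $\mu$-centered triple $(X_0,S_0,M)$}
\STATE{{\bf Parameters:} $\beta=2B/J$, \ $p=\lceil\log_2\log_2(4J)\rceil$, \ $\ell=\big\lceil600\beta\sqrt{p/(J\mu)}\,\big\rceil$, \ $\eta=\sqrt{8\beta}/\ell$}
\STATE{{\bf Initialization:} $\V\gets\{0\}$, \ $W_1\gets\beta M$, \ $q_1\gets0$}
\FOR{$j=1,\ldots,pJ$}
\STATE{Add $\A^*(Q(W_j)^{-1}q_j)$ to $\V$ \COMMENT{new factorization}}
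\FOR{$t=1,\ldots,\ell$}
\STATE{$X_{jt}\gets X(\V)$, \ $S_{jt}\gets S(\V)$, \ $r_{jt}\gets\A(X_{jt}-I)$}
\STATE{Add $\A^*(Q(W_j)^{-1}r_{jt})$ to $\V$}
\ENDFOR
\STATE{Let $X_j,S_j,r_j$ be the averages of $X_{jt},S_{jt},r_{jt}$ over $t$}
\STATE{$a_j\gets\eta/\max\{\eta,\|r_j\|_{W_j}\}$, \ $W_{j+1}\gets W_j+a_jX_j$, \ $q_{j+1}\gets q_j+a_jr_j$}
\ENDFOR
\STATE{$\alpha\gets\sum_ja_j$, \ $\bar X\gets\sum_ja_jX_j/\alpha$, \ $\bar S\gets\sum_ja_jS_j/\alpha$, \ $W\gets\beta M+\alpha\bar X$}
\STATE{$Z\gets\A^*\big(Q(W)^{-1}\A(\bar X-I)\big)$, \ $\widehat X\gets\bar X-\D_W(Z)$ \COMMENT{restore $\A(X)=b$}}
\RETURN{$X_+=\dfrac{\widehat X+\theta X_0+\frac\mu2I}{1+\theta+\frac\mu2}$, \quad $S_+=\dfrac{\bar S+\theta S_0+\frac\mu2C}{1+\theta+\frac\mu2}$, \quad $M_+=(2\bar X^{-1}+I)^{-1}$}
\end{algorithmic}
\end{algorithm}

We first show that $\bar X$ is nearly feasible in the metric of the final weight.

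\begin{proposition}\label{resid}
In Algorithm~\ref{alg}, we have $J/4\le\alpha\le\beta$ and $\|\A(\bar X-I)\|_W^2\le4\theta^2\mu/\beta$.
\end{proposition}
\begin{proof}
The matrix $X_{jt}-I$ is orthogonal to all matrices added to $\V$ before it was computed. Thus $q_j,r_{j1},\ldots,r_{j\ell}$ are pairwise orthogonal in the inner product given by $Q(W_j)^{-1}$. Since $W_{j+1}\succeq W_j$, we get
\begin{equation}\label{pyth}
\|q_{j+1}\|_{W_{j+1}}^2\le\|q_j\|_{W_j}^2+a_j^2\|r_j\|_{W_j}^2\le\|q_j\|_{W_j}^2+\eta^2,
\qquad
\|r_j\|_{W_j}^2=\frac1{\ell^2}\sum_{t=1}^\ell\|r_{jt}\|_{W_j}^2 .
\end{equation}

Next we bound $\alpha$ from below. Divide the epochs into $J$ blocks of $p$ consecutive epochs. Call a block \emph{quiet} if $F(X(\V))$ increases by at most $\mu\delta\beta$ during it. By Lemma~\ref{basic}(i) and $\beta=2B/J$, at least $J/2$ blocks are quiet.

Let $j$ be an epoch of a quiet block. Put $a:=1/J$ if it is the first epoch of the block, and $a:=a_{j-1}$ otherwise. We claim that
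\begin{equation}\label{dominate}
X(\V)\preceq(2/a)\,W_j
\end{equation}
for every subspace $\V$ that occurs in epoch $j$, including the last one. In the first epoch of the block, Lemma~\ref{basic}(ii) gives $X(\V)\preceq4BM=2J\beta M\preceq2JW_j$. In a later epoch, the same lemma gives $X(\V)\preceq2X_{j-1,t}+2\beta M$ for every $t$. Averaging over $t$ and using $W_j\succeq\beta M+a_{j-1}X_{j-1}$ and $a_{j-1}\le1$, we get \eqref{dominate}.

Now apply Lemma~\ref{basic}(iv) with $\kappa=2/a$ to each inner step of epoch $j$. The corresponding numbers $d$ sum to at most $\beta$. By \eqref{pyth},
\[
\|r_j\|_{W_j}^2\le\frac{8\beta}{a\ell^2}=\frac{\eta^2}{a},\qquad\mbox{and so}\qquad a_j\ge\sqrt a .
\]
By induction, the last epoch of a quiet block has $a_j\ge J^{-2^{-p}}\ge1/2$. This proves $\alpha\ge J/4$. Also, $\alpha\le pJ\le\beta$, because $pJ^2\le pn\le2B$.

Finally, $W=W_{pJ+1}$ and $\alpha\A(\bar X-I)=q_{pJ+1}$. From \eqref{pyth} and the choice of $\ell$,
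\[
\|\A(\bar X-I)\|_W^2\le\frac{pJ\eta^2}{\alpha^2}\le\frac{128\,p\beta}{J\ell^2}\le\frac{4\theta^2\mu}{\beta}. \qedhere
\]
\end{proof}

The next proposition shows that this residual is small enough to restore exact feasibility.

\begin{proposition}\label{stage}
The triple $(X_+,S_+,M_+)$ returned by Algorithm~\ref{alg} is $(\mu/4)$-centered.
\end{proposition}
\begin{proof}
We have $\A(\D_W(Z))=\A(\bar X-I)$, so $\A(\widehat X)=\A(X_+)=b$. We average the statements of Lemma~\ref{basic}(iii) and use the operator convexity of the inverse. This shows that $\bar S-C$ and $S_+-C$ lie in $\ran(\A^*)$, and that
\begin{equation}\label{avg}
\bar S\succeq\mu\bar X^{-1}-\theta S_0,\qquad\<S_0,\bar X\>+\Tr(\bar S-S_0)\le2\mu n .
\end{equation}
By \eqref{energy} and Proposition~\ref{resid}, $ZWZ\preceq\Tr(WZ^2)I\preceq(4\theta^2\mu/\beta)I$. Expanding $(\tau I\mp Z)W(\tau I\mp Z)\succeq0$ with $\tau=2\theta/\beta$, and using $M\preceq X_0$ and $\alpha\le\beta$, we get
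\begin{equation}\label{corr}
\pm\D_W(Z)\preceq\frac\theta\beta W+\frac{\beta}{4\theta}ZWZ\preceq\theta\big(X_0+\bar X+\mu I\big).
\end{equation}
Note that $1\le1+\theta+\mu/2\le1.51$. From \eqref{avg}, \eqref{corr} and $C\succeq I$,
\[
X_+\succeq\frac{1-\theta}{1.51}\bar X\succeq\frac12\bar X\succeq M_+,\qquad
S_+\succeq\frac12\Big(\mu\bar X^{-1}+\frac\mu2I\Big)=\frac\mu4M_+^{-1}.
\]
Clearly $0\prec M_+\preceq I$.

It remains to bound the gap. From \eqref{gap}, we have $\Tr(S_0)\le\<X_0,S_0\>+\Tr(C)\le18n$. Since $X_0-I\perp\bar S-S_0$, the first inequality in \eqref{avg} gives
\[
\Tr(\bar S-S_0)=\<X_0,\bar S-S_0\>\ge-(1+\theta)\<X_0,S_0\>\ge-17\mu n .
\]
The second inequality then gives $\<S_0,\bar X\>\le19\mu n$. Using $\widehat X-I\perp\bar S-S_0$, \eqref{avg} and \eqref{corr}, we obtain
\[
\<\widehat X,\bar S\>=\<S_0,\bar X\>+\Tr(\bar S-S_0)-\<S_0,\D_W(Z)\>\le2\mu n+\theta(16+19+18)\mu n=2.53\,\mu n .
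\]
The pair $(X_+,S_+)$ is a convex combination of $(\widehat X,\bar S)$, $(X_0,S_0)$ and $(I,C)$. Since the gap is affine by \eqref{gap},
\[
\<X_+,S_+\>\le(2.53+0.16+1)\mu n\le16\,(\mu/4)\,n. \qedhere
\]
\end{proof}

\subsection{Complexity of the feasible method}

\begin{theorem}\label{upper}
Suppose Assumption~\ref{ass} holds. Let $0<\epsilon\le1$, let $J$ be an integer with $1\le J\le\sqrt n$, and let $p=\lceil\log_2\log_2(4J)\rceil$. Start from $(I,C,I)$ with $\mu=1$. Repeat Algorithm~\ref{alg}, dividing $\mu$ by four each time, until $16\mu\le\epsilon$. This Gram method returns a feasible $X\succ0$ and a dual feasible $S\succ0$ with $\<X,S\>\le\epsilon n$. It uses
\[
O\big(pJ\log(2/\epsilon)\big)\ \mbox{ weights}\qquad\mbox{and}\qquad
O\Big(\frac{p^{3/2}\,n\log(2n)}{\sqrt{\epsilon J}}\Big)\ \mbox{ calls},
\]
where the constants are absolute.
\end{theorem}
\begin{proof}
The claims about $(X,S)$ follow from Proposition~\ref{stage} and Definition~\ref{centered}. A stage uses at most $pJ+1$ weights and $O(pJ\ell)=O(p^{3/2}B/\sqrt{J\mu})$ calls. The stages have parameters $\mu=4^{-i}>\epsilon/16$, and $B=O(n\log(2n))$. Summing over the stages gives both counts.
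\end{proof}

\begin{corollary}\label{tight}
Let $1\le m\le N/2$, $0<\epsilon\le1/12$ and $1\le J\le\sqrt n$. Suppose that $m\le n$ or $\epsilon J\ge1$, and let
\[
T^*:=\min\big\{m,\ n/\sqrt{\epsilon J}\,\big\}.
\]
Consider the task of estimating $\val$ within $\epsilon n$ for all problems satisfying Assumption~\ref{ass}. Every Gram method with at most $J$ weights needs $\Omega(T^*)$ calls, and there is a Gram method with $\tO(J)$ weights and $\tO(T^*)$ calls.
\end{corollary}
\begin{proof}
We have $T^*\le n$, so the lower bound follows from Theorem~\ref{lower}. For the upper bound, use Theorem~\ref{upper} if $T^*<m$. Otherwise read $A_1,\ldots,A_m$ with $m$ calls of (O2).
\end{proof}

\begin{remark}
Theorem~\ref{upper} counts products, solves and factorizations, and we make no claim about running time. The weights in Algorithm~\ref{alg} have full rank. This keeps the zeros of $Q(W)$ that come from $A_iA_j=0$, but it gives up the low storage of \cite{TT}. We also assume that \eqref{sub} is solved exactly. Its dual is a smooth unconstrained convex problem in $\dim\V$ variables.
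\end{remark}

\section{Conclusion}\label{Sec-conc}
We have studied deterministic methods that solve normalized SDP problems through products and Gram systems. For $m\le n$ and up to $\sqrt n$ factorizations, we have determined the number of calls up to logarithmic factors. In this range, $J$ factorizations reduce the term $n/\sqrt\epsilon$ by a factor of $\sqrt J$, and this is achieved without any nondegeneracy assumption. We have also shown that no number of factorizations gives a Gram method the worst-case bound of an interior point method.

Two questions remain open. With unlimited factorizations, the complexity lies between $\Omega(\min\{m,n^{2/3}\epsilon^{-1/3}\})$ and $\tO(\min\{m,n^{3/4}\epsilon^{-1/2}\})$, and we have not closed this gap. We also do not know whether the lower bounds hold for randomized methods.

\begin{thebibliography}{99}

\bibitem{AGV}
X.~Allamigeon, S.~Gaubert, and N.~Vandame.
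No self-concordant barrier interior point method is strongly polynomial.
{\em arXiv preprint arXiv:2201.02186}, 2022.

\bibitem{BM}
S.~Burer and R.~D.~C. Monteiro.
A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization.
{\em Mathematical Programming}, 95(2):329--357, 2003.

\bibitem{CKMST}
P.~Christiano, J.~A. Kelner, A.~Madry, D.~A. Spielman, and S.-H. Teng.
Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs.
In {\em ACM Symposium on Theory of Computing}, pages 273--282, 2011.

\bibitem{DEM}
M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer.
The matrix-vector complexity of $Ax=b$.
{\em arXiv preprint arXiv:2602.04842}, 2026.

\bibitem{DK}
J.~Diakonikolas and G.~Kornowski.
Nearly-tight oracle complexity of packing and covering linear programs.
{\em arXiv preprint arXiv:2611.30805}, 2026.

\bibitem{DLY}
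L.~Ding, H.~Lu, and J.~Yang.
On the local linear convergence of operator splitting methods for conic programming.
{\em arXiv preprint arXiv:2608.16054}, 2026.

\bibitem{DHS}
J.~Duchi, E.~Hazan, and Y.~Singer.
Adaptive subgradient methods for online learning and stochastic optimization.
{\em J. of Machine Learning Research}, 12:2121--2159, 2011.

\bibitem{EV}
A.~Ene and A.~Vladu.
Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares.
{\em arXiv preprint arXiv:1902.06391}, 2019.

\bibitem{NZ}
G.~Narkiss and M.~Zibulevsky.
Sequential subspace optimization method for large-scale unconstrained problems.
Technical report, Technion, 2005.

\bibitem{Nem}
A.~S. Nemirovski.
Information-based complexity of linear operator equations.
{\em J. of Complexity}, 8(2):153--175, 1992.

\bibitem{NY}
A.~S. Nemirovski and D.~B. Yudin.
{\em Problem Complexity and Method Efficiency in Optimization}.
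Wiley, 1983.

\bibitem{NT}
Yu.~E. Nesterov and M.~J. Todd.
Primal-dual interior-point methods for self-scaled cones.
{\em SIAM J. Optimization}, 8(2):324--364, 1998.

\bibitem{OX}
Y.~Ouyang and Y.~Xu.
Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems.
{\em Mathematical Programming}, 185:1--35, 2021.

\bibitem{Ren}
J.~Renegar.
Efficient first-order methods for linear programming and semidefinite programming.
{\em arXiv preprint arXiv:1409.5832}, 2014.

\bibitem{SZ}
Z.~Song and R.~Zhang.
A matrix Lee-Sidford barrier and faster semidefinite programming.
{\em arXiv preprint arXiv:2611.30757}, 2026.

\bibitem{TT}
T.~Tang and K.-C. Toh.
A feasible method for general convex low-rank SDP problems.
{\em arXiv preprint arXiv:2312.07908}, 2023.

\bibitem{TY}
M.~J. Todd and Y.~Ye.
A lower bound on the number of iterations of long-step primal-dual linear programming algorithms.
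{\em Annals of Operations Research}, 62:233--252, 1996.

\bibitem{WGY}
Z.~Wen, D.~Goldfarb, and W.~Yin.
Alternating direction augmented Lagrangian methods for semidefinite programming.
{\em Mathematical Programming Computation}, 2:203--230, 2010.

\end{thebibliography}

\end{document}
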